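\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\tend}{{\bar t}}
\newcommand{\jxi}{\langle\xi\rangle}

\title{Optimal Composition Bounds for Gaussian Differential Privacy\\ via Two-Point Edgeworth Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy spent by a long sequence of algorithms is often estimated from a few cumulants of the privacy loss. Using four cumulants under each of the two hypotheses, Zheng, Dong, Long and Su approximate the trade-off function of $n$ identical symmetric steps with error $O(n^{-3/2})$, for type I errors away from $0$ and $1$. We show that, under moment and Cram\'er-type conditions, the same eight numbers determine the trade-off function to within $O(n^{-4})$. The bound is uniform on $[0,1]$, and the steps may be asymmetric and different from each other. In general, $r$ cumulants under each hypothesis give the rate $n^{-r}$, and no method based on these cumulants does better. We also extend the expansion to privacy parameters that are chosen adaptively and find the optimal rate in that setting. The results apply to the Laplace mechanism and to noisy stochastic gradient descent.
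\end{abstract}

\section{Introduction}

A sensitive dataset is rarely used only once. Training a model or running a survey may touch the same records thousands of times, and each access reveals a little more about the individuals behind them. Differential privacy \cite{DMNS06} makes this leakage measurable, but its exact total is computationally hard to find in general \cite{MV16}. An attractive alternative is to describe each access by a few numbers that add up under composition, namely the cumulants of its privacy loss. This leads to the question studied here:
\begin{center}
\emph{How precisely do a few cumulants determine\\ the privacy guarantee of a composition?}
\end{center}

The question is naturally posed in $f$-differential privacy ($f$-DP) \cite{DRS22}, where a guarantee is the curve of type II error against type I error for an adversary who tests one dataset against its neighbor. For $n$ small steps, the central limit theorem (CLT) of \cite{DRS22} approximates this curve by a Gaussian one at the rate $n^{-1/2}$, or $n^{-1}$ for identical pure DP steps. Zheng, Dong, Long and Su \cite{ZDLS20} refine the CLT with two Edgeworth expansions, one under each hypothesis, each built from four cumulants. Their error analysis gives $O(n^{-3/2})$. It assumes identical symmetric steps for which the classical expansions are valid, and it excludes type I errors near $0$ and $1$. The Edgeworth accountant of \cite{WGZ22} carries the approach over to $(\eps,\delta)$-DP and adds finite-sample intervals. In both papers, $r$ cumulants under each hypothesis lead to the classical rate $n^{-(r-1)/2}$. Numerical convolution \cite{KJH20,GLW21} and the saddle-point accountant \cite{AAC22} are of a different kind, as they need the privacy loss distribution or its generating function rather than a fixed list of cumulants.

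These methods take the privacy parameters to be fixed beforehand. If the parameters may depend on earlier outputs, one needs a privacy filter \cite{RRUV16}. Gaussian steps then compose at no extra cost \cite{ST22,KTH23}, but composing general trade-off functions along the realized path is not valid \cite{TKRH26,RHL26}. The closest approximation result for this setting is the CLT of \cite{TKRH26}, whose error is of order $n^{-1/2}\log n$ when the total means and variances are fixed.

In this paper we use the two hypotheses jointly. The two lists of cumulants are derivatives of one function at two points, and interpolating between the points recovers about twice as many cumulants as were supplied. The resulting \emph{two-point Edgeworth approximation} has the following properties.
\begin{itemize}
\item Its error is $O(n^{-r})$, uniformly over all type I errors, for asymmetric and heterogeneous steps (Theorem~\ref{thm:main}). With the inputs of \cite{ZDLS20} this is $O(n^{-4})$. Means and variances alone already give $O(n^{-2})$.
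\item No method that sees only these cumulants has a better rate, even for identical symmetric steps with smooth densities (Theorem~\ref{thm:lower}).
\item It remains valid for adaptively chosen privacy parameters, again with optimal rates (Theorems~\ref{thm:filter} and~\ref{thm:filterlower}). For steps of equal scale and $r\ge2$ the rate is $n^{-1}$. The full rate $n^{-r}$ returns, with no smoothness assumption, if the steps shrink suitably as the budget runs out.
\end{itemize}

Several ingredients have a history. Relations between the null and alternative cumulants of a log-likelihood ratio are classical, Le Cam's third lemma being the first-order case. Interpolating cumulants from two end states was used by Hummer and Szabo \cite{HS96} to compute free energy differences. Our Fourier estimates follow the usual proof of the Edgeworth expansion \cite{Pet75}. The adaptive analysis combines Lindeberg's method with a recursive anti-concentration bound, in the spirit of Bolthausen \cite{Bol82}.

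Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:two} constructs the approximation and states its error bounds, Section~\ref{sec:filter} treats adaptive parameters, and Section~\ref{sec:examples} checks the assumptions for standard mechanisms. The proofs are in the appendices.

\section{Preliminaries on $f$-Differential Privacy}
\label{sec:prelim}

The facts recalled in this section can be found in \cite{DRS22} and \cite[Section~5.1]{ZDLS20}.

\paragraph{Trade-off function.}
For distributions $P$ and $Q$, let
\[
T(P,Q)(\alpha)=\inf\{1-\E_Q\phi:\ 0\le\phi\le1,\ \E_P\phi\le\alpha\},\qquad 0\le\alpha\le1 .
\]
An algorithm is $f$-DP if its output distributions on any two neighboring datasets have trade-off function at least $f$. We call $T(P,Q)$ symmetric if it equals $T(Q,P)$. Gaussian differential privacy corresponds to $G_\mu=T(\N(0,1),\N(\mu,1))$.

\paragraph{Duality to $(\eps,\delta)$-DP.}
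A \emph{step} is a pair $(P,Q)$ of mutually absolutely continuous distributions. Its privacy loss is $L=\log(\mathrm dQ/\mathrm dP)$. With $h(x)=(1-e^{-x})_+$, the function $f=T(P,Q)$ is recovered from its dual representation $\delta$ by
\begin{equation}\label{eq:dual}
\delta(\eps)=\E_Q\,h(L-\eps),\qquad f(\alpha)=\sup_{\eps\in\R}\{1-\delta(\eps)-e^\eps\alpha\}.
\end{equation}
An error bound for $\delta$ that is uniform in $\eps$ therefore passes to $f$ on all of $[0,1]$. No quantile function has to be approximated.

\paragraph{Composition.}
If the $t$-th of $n$ algorithms is $T(P_t,Q_t)$-DP, their composition is $f$-DP with
\[
f=T(P_1,Q_1)\otimes\cdots\otimes T(P_n,Q_n)=T(P_1\times\cdots\times P_n,\;Q_1\times\cdots\times Q_n).
\]
The privacy loss of the product is the independent sum $L_1+\cdots+L_n$.

\paragraph{Size of a step.}
Throughout, $r\ge1$ is a fixed integer and $s=2r+2$.

\begin{definition}
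The \emph{cost} of a step is its symmetrized Kullback--Leibler divergence $\sigma^2=\E_QL-\E_PL$. The step has \emph{size at most $\lambda$} if
\[
\E_P|L|^s+\E_Q|L|^s\le\sigma^2\lambda^{2r}<\infty .
\]
\end{definition}

The Gaussian step $G_\sigma$ has cost $\sigma^2$, and size $O(\sigma)$ when $\sigma\le1$. We write $\mu^2$ for the total cost of a composition. As in the CLT of \cite{DRS22}, the regime of interest has $\mu$ of order one and $\lambda$ of order $n^{-1/2}$. If a fixed nontrivial step is repeated instead, $f(\alpha)$ tends to zero exponentially for each $\alpha>0$, and additive errors carry no information.

\section{Two-Point Edgeworth Approximation}
\label{sec:two}

For a step $(P,Q)$, consider
\[
M(z)=\E_Qe^{zL}=\E_Pe^{(z+1)L},\qquad \Lambda(z)=\log M(z).
\]
The function $M$ is finite for $-1\le\operatorname{Re}z\le0$, and $\Lambda(-1)=\Lambda(0)=0$. The $j$-th cumulant of $L$ is $\kappa_j=\Lambda^{(j)}(-1)$ under $P$ and $\tilde\kappa_j=\Lambda^{(j)}(0)$ under $Q$. Knowing $r$ cumulants under each hypothesis thus imposes $2r+2$ conditions on $\Lambda$. For a small step, $\Lambda$ is very close to a polynomial of degree $2r+1$, and these conditions determine such a polynomial.

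\subsection{Technical Details}

\paragraph{Interpolate $\Lambda$.}
Let $w=w(z)=z(z+1)$, and define monic polynomials $\pi_j$ of degree $j$ by
\[
\pi_{2k}(z)=w^k,\qquad \pi_{2k+1}(z)=(z+\tfrac12)w^k .
\]
Let $H$ be the polynomial of degree at most $2r+1$ whose derivatives of orders $0,\dots,r$ agree with those of $\Lambda$ at $-1$ and at $0$. Since $H$ vanishes at both points,
\[
H=\sum_{j=2}^{2r+1}a_j\pi_j .
\]
We call $\ba=(a_2,\dots,a_{2r+1})$ the \emph{charge} of the step. Differentiating at $0$ and $-1$ gives
\begin{equation}\label{eq:a23}
\sigma^2=2a_2,\qquad \E_QL=a_2+a_3/2 .
\end{equation}
Charges are linear in the cumulants, so a composition has charge $\bc=\ba_1+\cdots+\ba_n$, and $\mu^2=2c_2$. To be explicit, let $\bm\kappa_j$ and $\tilde{\bm\kappa}_j$ be the cumulants summed over the steps, and put $e_j=\frac12(\tilde{\bm\kappa}_j+(-1)^j\bm\kappa_j)$ and $o_j=\frac12(\tilde{\bm\kappa}_j-(-1)^j\bm\kappa_j)$. The entries needed for $r\le4$ are
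\begin{align*}
c_2&=e_1, & c_3&=2o_1,\\
c_4&=-e_1+\tfrac12e_2, & c_5&=-6o_1+o_2,\\
c_6&=2e_1-e_2+\tfrac16e_3, & c_7&=20o_1-4o_2+\tfrac13o_3,\\
c_8&=-5e_1+\tfrac52e_2-\tfrac12e_3+\tfrac1{24}e_4, & c_9&=-70o_1+15o_2-\tfrac53o_3+\tfrac1{12}o_4 .
\end{align*}

\paragraph{Approximate $\delta$.}
Let $\Pi_{\bc}(z)$ be the Taylor polynomial of degree $2r-1$ in $\beta$ of
\[
\exp\Big(\sum_{j=3}^{2r+1}\beta^{j-2}c_j\pi_j(z)\Big),
\]
taken at $\beta=0$ and evaluated at $\beta=1$. For symmetric steps the odd entries of $\bc$ vanish, and for $r=4$ we get
\[
\Pi_{\bc}=1+c_4w^2+c_6w^3+(c_8+\tfrac12c_4^2)w^4+c_4c_6w^5+\tfrac16c_4^3w^6 .
\]
Write $q_v$ for the density of $\N(v/2,v)$ and $D$ for differentiation. With $v=2c_2$, the signed density $\nu_{\bc}=\Pi_{\bc}(-D)q_v$ satisfies
\begin{equation}\label{eq:nu}
\int e^{zy}\nu_{\bc}(y)\dd y=\Pi_{\bc}(z)e^{c_2w(z)},
\qquad\text{so that}\qquad
\int\nu_{\bc}(y)\dd y=\int e^{-y}\nu_{\bc}(y)\dd y=1 .
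\end{equation}

\begin{definition}
The \emph{two-point Edgeworth approximation} with charge $\bc$ is\footnote{The function $f_{\bc}$ is convex and nonincreasing, but it need not be an exact trade-off function.}
\[
\delta_{\bc}(\eps)=\int h(y-\eps)\nu_{\bc}(y)\dd y,\qquad
f_{\bc}(\alpha)=\sup_{\eps\in\R}\{1-\delta_{\bc}(\eps)-e^\eps\alpha\}.
\]
\end{definition}

The integral has a closed form. We can write $\Pi_{\bc}=1+w\widetilde\Pi_{\bc}$ for a polynomial $\widetilde\Pi_{\bc}$, and $h''+h'$ is the unit point mass at $0$. Hence
\begin{equation}\label{eq:closed}
\delta_{\bc}(\eps)=\Phi\Big(\frac\mu2-\frac\eps\mu\Big)-e^\eps\,\Phi\Big(-\frac\mu2-\frac\eps\mu\Big)+\widetilde\Pi_{\bc}(-D)\,q_{\mu^2}(\eps),
\end{equation}
where $\Phi$ is the standard normal distribution function. The first two terms are the dual representation of $G_\mu$.

\subsection{Error Analysis}

Our main result is a finite-sample bound.

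\begin{theorem}\label{thm:main}
Let $r\ge1$ and $B\ge1$. There are constants $\gamma_0=\gamma_0(r)\in(0,\frac18]$ and $C=C(r,B)$ with the following property. Suppose that $n$ steps each have size at most $\lambda$, that $0<\mu\le B$, and that $\lambda\le\gamma_0\mu/B$. Then their composition satisfies
\[
\sup_{0\le\alpha\le1}|f(\alpha)-f_{\bc}(\alpha)|\le\sup_{\eps\in\R}|\delta(\eps)-\delta_{\bc}(\eps)|\le C\mu\Big(\frac\lambda\mu\Big)^{2r}+R_\lambda ,
\]
where
\begin{equation}\label{eq:R}
R_\lambda=\int_{|\xi|\ge\gamma_0/\lambda}\ \prod_{t}|M_t(\ii\xi)|\,\frac{\mathrm d\xi}{\xi^2}.
\end{equation}
In particular, the error is $O(n^{-r})$ if $\mu\in[1/B,B]$, $\lambda=O(n^{-1/2})$, and
\begin{equation}\label{eq:cramer}
\max_t\ \sup_{|\xi|\ge\gamma_0/\lambda}|M_t(\ii\xi)|\le1-\frac{r\log n}{n}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Condition \eqref{eq:cramer} is a weak form of Cram\'er's condition for the variables $L_t/\lambda$. Cram\'er's condition is also the standard requirement for the classical expansions on which the analysis in \cite{ZDLS20} rests. For $r=4$, Theorem~\ref{thm:main} asks for ten moments and has the same inputs as \cite{ZDLS20}. It improves the rate from $n^{-3/2}$ to $n^{-4}$, and it removes the restrictions to symmetric steps, identical steps and interior type I errors.

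The exponent is the best possible.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$ and $\mu>0$, and let $\alpha^*=\Phi(-\mu/2)$. There is $\gamma>0$ such that, for all large $n$, some step with a symmetric trade-off function $\bar f_n$ has these properties. Its size is $O(n^{-1/2})$, it satisfies \eqref{eq:cramer}, its first $r$ cumulants under both hypotheses equal those of $G_{\mu/\sqrt n}$, and
\[
\bar f_n^{\otimes n}(\alpha^*)\ge G_{\mu/\sqrt n}^{\otimes n}(\alpha^*)+\gamma n^{-r}.
\]
\end{theorem}

A method that sees only these cumulants returns the same answer for both compositions, so it errs by at least $\gamma n^{-r}/2$ on one of them. The construction is in Appendix~\ref{app:lower}.

Two limitations should be kept in mind. Our bounds are additive, so they say little about values of $\delta$ far below $n^{-r}$. We also do not evaluate the constants, which would be necessary to certify a guarantee at a particular $n$.

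\subsection{Computational Cost}

Once the cumulants are known, the charge is a fixed linear function of them, and \eqref{eq:closed} takes a number of operations that depends only on $r$. Passing from $\delta_{\bc}$ to $f_{\bc}$ is a maximization in one variable. As in \cite{ZDLS20}, the cumulants are computed once for each distinct step. Moreover, $\delta_{\bc}$ is Lipschitz in $\bc$ on bounded sets where $\mu$ stays away from zero, so it is enough to know the summed cumulants to absolute accuracy $n^{-r}$.

\section{A Cumulant Privacy Filter}
\label{sec:filter}

We now let the analyst choose $(P_t,Q_t)$ as a measurable function of the first $t-1$ outputs, for $t=1,\dots,\tend$. The $t$-th output is drawn from $P_t$ under the null hypothesis and from $Q_t$ under the alternative. The horizon $\tend$ is any finite number, and stopping early amounts to choosing $P_t=Q_t$. Let $f$ be the trade-off function of the whole transcript. An algorithm that is merely $T(P_t,Q_t)$-DP can be simulated from such a draw by Blackwell's theorem. As in \cite{ST22}, lower bounds on $f$ therefore carry over to these algorithms, provided the simulation is measurable in the history.

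The filter starts from a budget $\bc_0=\bc$ with $2c_2=\mu^2$. Like the residue filters of \cite{RHL26}, it keeps track of what remains:
\[
\bc_t=\bc_{t-1}-\ba_t,\qquad v_t=2c_{t,2}=v_{t-1}-\sigma_t^2 .
\]
It has parameters $n\ge1$, $\theta\in(0,1]$ and $K\ge K_0$, where $K_0=K_0(r)$ is the constant in Lemma~\ref{lem:step}. Put
\[
N(v)=nv^\theta,\qquad \lambda(v)=\sqrt{v^{1-\theta}/n},\qquad\text{so that}\quad \lambda(v)^2=v/N(v).
\]
The filter requires that
\begin{itemize}
\item[(F1)] step $t$ has size at most $\lambda(v_{t-1})$, for every $t\ge1$;
\item[(F2)] $v_t\ge0$ and $|c_{t,j}|\le Kv_t\lambda(v_t)^{j-2}$ for $3\le j\le2r+1$ and every $t\ge0$.
\end{itemize}
Both can be checked before a step is run. If the budget is always spent exactly, then (F2) follows from (F1) and Lemma~\ref{lem:step}. For $\theta=1$, every step may have size $n^{-1/2}$. For $\theta<1$, the steps must shrink as the budget runs out. In either case, steps of cost comparable to $\lambda(v)^2$ spend the budget in $\Theta(n)$ rounds.

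The error is governed by
\[
\cE(u)=n^{-r}+\int_u^{\mu^2}\min\{1,N(v)^{-r}\}\dd v,\qquad 0\le u\le\mu^2 .
\]
We say that the analyst \emph{commits at level $u$} if $\bc_\tend=0$ on every path and all steps after $\tau=\min\{t:v_t\le u\}$ are determined by the first $\tau$ outputs. Committing at level $\mu^2$ is ordinary composition.

\begin{theorem}\label{thm:filter}
Let $\mu\in[1/B,B]$. There are constants $C$ and $n_0$, depending only on $r,B,\theta,K$, such that the following hold on $[0,1]$ for all $n\ge n_0$ and every analyst who obeys \textup{(F1)} and \textup{(F2)}.
\begin{itemize}
\item[\textup{(a)}] $f\ge f_{\bc}-C\cE(0)$.
\item[\textup{(b)}] If $N(v_\tend)\le K$ on every path, then $|f-f_{\bc}|\le C\cE(0)$.
\item[\textup{(c)}] If the analyst commits at level $u>0$, then $|f-f_{\bc}|\le C\cE(u)+\E_QR_{\lambda(u)}$, where the product in \eqref{eq:R} runs over the steps after $\tau$.
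\end{itemize}
\end{theorem}

Parts (a) and (b) need no smoothness. Their rate is
\[
\cE(0)\asymp
\begin{cases}
n^{-r}, & \theta<1/r,\\
n^{-r}\log n, & \theta=1/r,\\
n^{-1/\theta}, & \theta>1/r.
\end{cases}
\]
For $\theta=1$ and $r=2$, the filter tracks means and variances, as does the CLT in \cite[Theorem~4.1]{TKRH26}. Assuming six moments rather than three, it lowers the error from $n^{-1/2}\log n$ to $n^{-1}$. Part (c) connects this case to Theorem~\ref{thm:main}. If $\theta=1$, $r\ge2$ and $u=m/n$ with $m\ge1$, so that about $m$ final steps are chosen together, then $\cE(u)\asymp n^{-1}m^{1-r}$.

The term $\cE$ in (b) and (c) cannot be reduced in any of these regimes, including the logarithmic one.

\begin{theorem}\label{thm:filterlower}
Let $\mu\in[1/B,B]$. There are positive constants $\gamma,C,n_0$, depending only on $r,B,\theta$, such that the following holds for $n\ge n_0$ and $0\le u\le\mu^2$. There are two analysts who obey \textup{(F1)} and \textup{(F2)} with the same budget $\bc=(\mu^2/2,0,\dots,0)$ and commit at level $u$, and whose trade-off functions differ by at least $\gamma\,\cE(u)$ at $\alpha^*=\Phi(-\mu/2)$. If $u>0$, both have $R_{\lambda(u)}\le Ce^{-\gamma N(u)}$.
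\end{theorem}

These two theorems are proved in Appendices~\ref{app:filter} and~\ref{app:lower}.

\section{Examples}
\label{sec:examples}

We check the assumptions for the two mechanisms studied in \cite{ZDLS20} and for one discrete mechanism. The verification is analytical, and we report no numerical experiments.

\subsection{The Laplace Mechanism}

Let $P$ and $Q$ be Laplace distributions with scale $1$ and centers $0$ and $b\asymp n^{-1/2}$. Then $|L|\le b$ and $\sigma^2=2(b-1+e^{-b})\sim b^2$, so we may take $\lambda\asymp b$. Under $Q$, the loss has atoms at $\pm b$ and density $\frac14e^{(y-b)/2}\ge\frac14e^{-b}$ on $(-b,b)$. Splitting off a uniform component gives
\[
|M(\ii\xi)|\le1-\frac{be^{-b}}2\Big(1-\Big|\frac{\sin b\xi}{b\xi}\Big|\Big).
\]
For $|\xi|\ge\gamma_0/\lambda$ the right side is $1-\Omega(n^{-1/2})$. So \eqref{eq:cramer} holds for large $n$, although the atoms carry almost all the mass. The error is $O(n^{-r})$ for every $r$.

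\subsection{Privacy Guarantees for Noisy SGD}

One step of noisy stochastic gradient descent (SGD) with sampling rate $p$ and noise scale $\sigma_0$ is described by $P=\N(0,1)$ and $Q=(1-p)\N(0,1)+p\,\N(1/\sigma_0,1)$ \cite{BDLS20}. Fix $\sigma_0$ and let $p\asymp n^{-1/2}$. We have $L=\log(1+pZ)$, where $Z=e^{x/\sigma_0-1/(2\sigma_0^2)}-1$ has all moments bounded under both hypotheses. For $p\le\frac12$ we have $|L|\le2p|Z|$, and by dominated convergence $\sigma^2=\E_P[pZL]\sim p^2(e^{1/\sigma_0^2}-1)$. We may therefore take $\lambda\asymp p$.

Under either hypothesis, the density of $L/p$ on $[0,1]$ is bounded below uniformly in $p$. Splitting off a uniform component shows that $R_\lambda$ is exponentially small in $n$, for both $(P,Q)$ and $(Q,P)$. Theorem~\ref{thm:main} then approximates $g=T(P,Q)^{\otimes n}$ and $g^{-1}=T(Q,P)^{\otimes n}$ to within $O(n^{-r})$. Minima and double convex conjugates do not increase uniform distances, so the same rate holds for the final guarantee $\min\{g,g^{-1}\}^{**}$.

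\subsection{Pure DP with a Decreasing Schedule}

Randomized response with parameter $\eps_t$ has $|L_t|=\eps_t$ and $\sigma_t^2=2\eps_t\tanh(\eps_t/2)$. It violates \eqref{eq:cramer}. Suppose that $\eps_t\asymp n^{-1/2}(k/n)^b$, where $k=n+1-t$ and $b\ge0$. Then $v_{t-1}\asymp(k/n)^{2b+1}$, so (F1) holds with $\theta=1/(2b+1)$ and with $n$ replaced by a constant multiple. Theorem~\ref{thm:filter}(b) gives the error $O(n^{-r})$ whenever $b>(r-1)/2$.

\appendix

\section{Estimates for a Single Step}

In the appendices, $C$ and $\gamma$ are positive constants that may change from line to line. They depend only on $r$ in this appendix, on $r,B$ in Appendix~\ref{app:fixed}, on $r,B,\theta,K$ in Appendix~\ref{app:filter}, and on $r,B,\theta$ in Appendix~\ref{app:lower}. We write $\jxi=1+|\xi|$.

\begin{lemma}\label{lem:step}
A step of size at most $\lambda\le\frac14$ satisfies the following.
\begin{itemize}
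\item[\textup{(i)}] $\sigma\le\lambda$, $\ 0\le\E_QL\le\sigma^2$, and $(\E_P+\E_Q)|L|^j\le4\sigma^2\lambda^{j-2}$ for $2\le j\le s$.
\item[\textup{(ii)}] $|\Lambda^{(j)}(z)|\le C\sigma^2\lambda^{j-2}$ for $1\le j\le s$, if $z\in[-1,0]$ or $z=\ii\xi$ with $|\xi|\le1/(4\lambda)$.
\item[\textup{(iii)}] $|(\Lambda-H)^{(l)}(\ii\xi)|\le C\sigma^2\lambda^{2r}\jxi^{s-l}$ for $0\le l\le s$ and $|\xi|\le1/(4\lambda)$.
\item[\textup{(iv)}] $|a_j|\le K_0\sigma^2\lambda^{j-2}$ for $2\le j\le2r+1$, where $K_0$ depends only on $r$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bound on the mean holds because $\E_PL\le0\le\E_QL$. Since $\mathrm dQ-\mathrm dP=\tanh(L/2)(\mathrm dP+\mathrm dQ)$, Jensen's inequality gives
\[
\sigma^2=(\E_P+\E_Q)[L\tanh(L/2)]\le\tfrac12(\E_P+\E_Q)L^2\le(\sigma^2\lambda^{s-2})^{2/s}.
\]
Hence $\sigma\le\lambda$. We have $L^2\le3L\tanh(L/2)$ for $|L|\le1$ and $L^2\le|L|^s$ otherwise, so $(\E_P+\E_Q)L^2\le4\sigma^2$. H\"older's inequality gives the intermediate moments.

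(ii) For the stated $z$ we have $|e^{zL}|\le1+e^{-L}$, so $|M^{(j)}(z)|\le4\sigma^2\lambda^{j-2}$ for $2\le j\le s$. Integrating from $0$ and using $|z|\le1/(4\lambda)$ gives $|M'(z)|\le2\sigma^2/\lambda$ and then $|M(z)-1|\le\frac12$. Thus $\Lambda$ is well defined. Its $j$-th derivative is a fixed linear combination of products $\prod_{k=1}^m(M^{(j_k)}/M)$ with $j_k\ge1$ and $\sum j_k=j$. Each product is at most $C\sigma^{2m}\lambda^{j-2m}\le C\sigma^2\lambda^{j-2}$.

(iii) The function $\Lambda-H$ has $s$ zeros in $[-1,0]$, counted with multiplicity. By Rolle's theorem, each of its derivatives of order less than $s$ vanishes somewhere in this interval. Its $s$-th derivative is $\Lambda^{(s)}$. Integrating repeatedly, all its derivatives of order at most $s$ are bounded by $C\sigma^2\lambda^{2r}$ on $[-1,0]$. Taylor's formula at $0$ along the imaginary axis, together with (ii) for $j=s$, gives the claim.

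(iv) By (ii) and (iii), $|H^{(j)}(0)|\le C\sigma^2\lambda^{j-2}$. As $\pi_j$ is monic of degree $j$, the bound on $a_j$ follows by downward induction on $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:fixed}

Define
\[
V_{\bc}(x)=\int h(x+y)\nu_{\bc}(y)\dd y=\delta_{\bc}(-x),\qquad k_v(x)=\frac{\sqrt v}{v+x^2},\qquad \rho_0=\frac{\gamma_0}B .
\]
We prove a bound that decays in $x$, because Appendix~\ref{app:filter} needs it.

\begin{lemma}\label{lem:fixed}
Consider fixed steps of size at most $\lambda$, with total loss $S$, total charge $\bc$ and total cost $v\in(0,B^2]$. If $\rho=\lambda/\sqrt v\le\rho_0$, then for all $x\in\R$,
\[
|\E_Qh(x+S)-V_{\bc}(x)|\le Cv\rho^{2r}k_v(x)+R_\lambda .
\]
\end{lemma}

Theorem~\ref{thm:main} follows by taking $v=\mu^2$ and $x=-\eps$, and using $k_v\le1/\mu$ and \eqref{eq:dual}. Under \eqref{eq:cramer} we have $R_\lambda\le2\lambda n^{-r}/\gamma_0$, which gives its last assertion.

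\begin{proof}
Let $\Lambda=\sum_t\Lambda_t$ and $H=\sum_jc_j\pi_j$. Put
\[
\chi(\xi)=\prod_tM_t(\ii\xi),\qquad \chi_{\bc}(\xi)=\Pi_{\bc}(\ii\xi)e^{c_2w(\ii\xi)} .
\]
The function $x\mapsto\E_Qh(x+S)-V_{\bc}(x)$ is continuous. It is integrable because $\|h(\cdot+y)-h\|_1=|y|$. Since $h'(x)=e^{-x}1_{x>0}$ has Fourier transform $1/(1+\ii\xi)$, this function has transform $(\chi-\chi_{\bc})/w(\ii\xi)$, which is integrable. Therefore
\begin{equation}\label{eq:inv}
\E_Qh(x+S)-V_{\bc}(x)=\frac1{2\pi}\int e^{\ii\xi x}\,\frac{\chi(\xi)-\chi_{\bc}(\xi)}{\ii\xi(1+\ii\xi)}\dd\xi .
\end{equation}

\emph{Low frequencies.} Let $\zeta=\sqrt v\jxi$, and suppose $|\xi|\le2\gamma_0/\lambda$. Since $\lambda\le\gamma_0\le\frac18$, Lemma~\ref{lem:step} applies, and $\rho\zeta=\lambda\jxi\le3\gamma_0$. For $\beta\in[0,1]$ set
\[
U(\beta,\xi)=\sum_{j=2}^{2r+1}\beta^{j-2}c_j\pi_j(\ii\xi)+\beta^{2r}(\Lambda-H)(\ii\xi).
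\]
Then $\chi=e^{U(1,\cdot)}$, and $\chi_{\bc}$ is the Taylor polynomial of $e^U$ of degree $2r-1$ in $\beta$, evaluated at $\beta=1$. Summing Lemma~\ref{lem:step}(iii) and (iv) over the steps gives
\begin{equation}\label{eq:U}
|\partial_\beta^m\partial_\xi^lU|\le C_r\,\zeta^2(\rho\zeta)^m\jxi^{-l},\qquad 0\le m\le2r,\quad 0\le l\le3,
\end{equation}
with $C_r$ depending only on $r$. We now fix $\gamma_0\le\frac18$ so that $3\gamma_0C_r\le\frac18$. Since $\operatorname{Re}U(0,\xi)=-v\xi^2/2\le v/2-\zeta^2/4$, the case $m=1$, $l=0$ of \eqref{eq:U} gives $\operatorname{Re}U\le B^2/2-\zeta^2/8$.

By Taylor's formula,
\[
\chi-\chi_{\bc}=\int_0^1\frac{(1-\beta)^{2r-1}}{(2r-1)!}\,\partial_\beta^{2r}e^U\dd\beta .
\]
Each derivative $\partial_\beta^{2r}\partial_\xi^le^U$ is $e^U$ times a sum of products of one or more derivatives of $U$. Thus \eqref{eq:U} shows that $\Delta=\chi-\chi_{\bc}$ satisfies
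\begin{equation}\label{eq:Delta}
|\Delta^{(l)}(\xi)|\le C\rho^{2r}\zeta^{s}\jxi^{-l}e^{-\zeta^2/16},\qquad 0\le l\le3 .
\end{equation}

\emph{High frequencies.} From its definition and Lemma~\ref{lem:step}(iv), $|\chi_{\bc}^{(l)}(\xi)|\le C\jxi^{-l}e^{-\zeta^2/16}$ for all $\xi$ and $l\le3$. When $|\xi|\ge\gamma_0/\lambda$ we have $\zeta\ge\rho\zeta\ge\gamma_0$, so $\chi_{\bc}$ also obeys the bound in \eqref{eq:Delta} there.

Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|\xi|\le\gamma_0/\lambda$ and to $0$ for $|\xi|\ge2\gamma_0/\lambda$, with $|\psi^{(l)}|\le C\jxi^{-l}$. Then
\[
\Delta_0=\psi\chi-\chi_{\bc}=\psi\Delta-(1-\psi)\chi_{\bc}
\]
obeys \eqref{eq:Delta} on all of $\R$. The remaining part $(1-\psi)\chi$ contributes at most $R_\lambda$ to \eqref{eq:inv}.

\emph{Localization.} Let $A(\xi)=\Delta_0(\xi)/(\ii\xi(1+\ii\xi))$. For $0\le l\le2$,
\[
|A^{(l)}(\xi)|\le C\rho^{2r}\zeta^s\jxi^{-2-l}e^{-\zeta^2/16}\le C\rho^{2r}v^{1+l/2}e^{-\zeta^2/32}.
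\]
For $|\xi|\ge1$ the first inequality is the product rule. For $|\xi|\le1$ we also use $\Delta_0(0)=0$, which gives $\Delta_0(\xi)/\xi=\int_0^1\Delta_0'(\beta\xi)\dd\beta$. The second inequality holds because $s\ge4$. Integrating by parts twice,
\[
(v+x^2)\Big|\int e^{\ii\xi x}A(\xi)\dd\xi\Big|\le v\|A\|_1+\|A''\|_1\le C\rho^{2r}v^{3/2}.\qedhere
\]
\end{proof}

\section{Details of the Privacy Filter}
\label{app:filter}

The plan is to show that $V_{\bc_t}(L_1+\cdots+L_t-\eps)$ is almost a martingale. Call $\bc$ \emph{$(v,\lambda)$-regular} if
\[
2c_2=v\in(0,B^2],\qquad \rho=\lambda/\sqrt v\le\rho_0,\qquad |c_j|\le Kv\lambda^{j-2}\quad(3\le j\le2r+1).
\]
Errors are measured with the weight $\omega_v=1+k_v$. It changes by a bounded factor when $v$ does, and it satisfies
\begin{equation}\label{eq:peetre}
\omega_v(x+y)\le2(1+y^2/v)\,\omega_v(x).
\end{equation}
For a formal power series $F(z)$, write $F=\cO(\eta)$ if, for each $j$, the coefficient of $z^j$ is at most $C_j\eta v^{j/2}$ in absolute value. Then $\cO(\eta)\cO(\eta')=\cO(\eta\eta')$. Since $v\le B^2$, we have $\pi_j=\cO(v^{-j/2})$. For regular $\bc$ it follows that
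\begin{equation}\label{eq:orders}
c_j\pi_j=\cO(\rho^{j-2}),\qquad \Pi_{\bc}=1+\cO(\rho).
\end{equation}

\subsection{One Step}

\begin{lemma}\label{lem:taylor}
Let $0\le l\le m-2$ and $m\le s$. If $F$ is smooth and $|F^{(j)}|\le v^{-j/2}\omega_v$ for $l\le j\le m$, then
\[
\Big|F(x+y)-\sum_{j<m}F^{(j)}(x)\frac{y^j}{j!}\Big|\le C\Big(\frac{|y|}{\sqrt v}\Big)^m\omega_v(x).
\]
\end{lemma}

\begin{proof}
For $|y|\le\sqrt v$, use the Lagrange remainder and \eqref{eq:peetre}. For $|y|>\sqrt v$, the same tools bound the remainder of order $l$ by $C(|y|/\sqrt v)^{l+2}\omega_v(x)$. Each term with $l\le j<m$ is at most $(|y|/\sqrt v)^j\omega_v(x)$. All these exponents are at most $m$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $\bc$ be $(v,\lambda)$-regular, and consider a step of size at most $\lambda$ with charge $\ba$. Put $g_v(x)=q_v(-x)$. Then for all $x$,
\begin{align}
|\E_Q\,g_{v-\sigma^2}(x+L)-g_v(x)|&\le C(\sigma^2/v)\,\rho\,\omega_v(x),\label{eq:oneg}\\
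|\E_QV_{\bc-\ba}(x+L)-V_{\bc}(x)|&\le C\sigma^2\rho^{2r}\omega_v(x).\label{eq:oneV}
\end{align}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $\phi=\sigma^2/v\le\rho^2$ and $v'=v-\sigma^2\ge v/2$. Let $Y$ have density $q_{\sigma^2}$, so that $\E|Y|^j\le C\sigma^2\lambda^{j-2}$ for $2\le j\le s$.

We have $g_v(x)=\E g_{v'}(x+Y)$ and $|g_{v'}^{(j)}|\le C_jv^{-j/2}k_v$. The first two moments of $L$ and $Y$ differ by at most $C\sigma^2\lambda$. This follows from \eqref{eq:a23}, the identity $\sigma^2=\int_{-1}^0\Lambda''$, and Lemma~\ref{lem:step}. Lemma~\ref{lem:taylor} with $(l,m)=(0,3)$ now bounds the left side of \eqref{eq:oneg} by $C\sigma^2\lambda v^{-3/2}\omega_v(x)$, as claimed.

For \eqref{eq:oneV}, let $W(x)=\int h(x+y)q_{v'}(y)\dd y$. Since $0\le W'\le1$ and $W''=g_{v'}-W'$, induction gives
\begin{equation}\label{eq:W}
|W^{(j)}|\le C_jv^{1-j/2}\omega_v,\qquad j\ge2 .
\end{equation}
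We have $V_{\bc-\ba}=\Pi_{\bc-\ba}(D)W$ and $V_{\bc}(x)=\E[(\Pi_{\bc}(D)W)(x+Y)]$. By Lemma~\ref{lem:step}(iv),
\begin{equation}\label{eq:aorders}
a_j\pi_j=\cO(\phi\rho^{j-2}).
\end{equation}
Hence $\Pi_{\bc}$ and $\Pi_{\bc-\ba}$ are both $\cO(1)$, and \eqref{eq:W} also holds for $\Pi_{\bc}(D)W$ and $\Pi_{\bc-\ba}(D)W$. By Lemma~\ref{lem:taylor} with $(l,m)=(2,s)$, the difference in \eqref{eq:oneV} is within $C\sigma^2\rho^{2r}\omega_v(x)$ of $\Theta(D)W(x)$, where
\[
\Theta=m_L\Pi_{\bc-\ba}-m_Y\Pi_{\bc},\qquad
m_L(z)=\sum_{j<s}\E_QL^j\,\frac{z^j}{j!},\qquad m_Y(z)=\sum_{j<s}\E Y^j\,\frac{z^j}{j!}.
\]
The polynomial $\Theta$ has bounded degree and no constant term. It has no linear term either, by \eqref{eq:a23} and $\Pi_{\bc}'(0)=c_3/2$. In view of \eqref{eq:W}, it remains to prove that $\Theta=\cO(\phi\rho^{2r})$.

Let $\Lambda_0$ be the Taylor polynomial of $\Lambda$ at $0$ of degree $s-1$. The series $e^{\Lambda_0}$ agrees with $m_L$ through degree $s-1$. By Lemma~\ref{lem:step}(ii), its coefficient of $z^j$ for $j\ge s$ is at most $C_j\sigma^2\lambda^{j-2}\le C_j\phi\rho^{2r}v^{j/2}$. Lemma~\ref{lem:step}(iii) at $\xi=0$ gives $\Lambda_0-H=\cO(\phi\rho^{2r})$, and $H=\cO(\phi)$ by \eqref{eq:aorders}. The same reasoning applies to $Y$, whose cumulant generating function is $a_2w$. Thus
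\[
m_L=e^H+\cO(\phi\rho^{2r}),\qquad m_Y=e^{a_2w}+\cO(\phi\rho^{2r}).
\]

Next put $\Xi_{\bc}=\exp(\sum_{j\ge3}c_j\pi_j)-\Pi_{\bc}$. This is a linear combination of products $\prod_kc_{j_k}\pi_{j_k}$ with $\sum_k(j_k-2)\ge2r$. Only finitely many products contribute to each power of $z$, because $\pi_j(0)=0$. So \eqref{eq:orders} and \eqref{eq:aorders} give
\[
\Xi_{\bc}=\cO(\rho^{2r}),\qquad \Xi_{\bc-\ba}-\Xi_{\bc}=\cO(\phi\rho^{2r}).
\]
The untruncated series cancel exactly: $e^H(\Pi_{\bc-\ba}+\Xi_{\bc-\ba})=e^{a_2w}(\Pi_{\bc}+\Xi_{\bc})$. Since $e^H$ and $e^{a_2w}$ are both $1+\cO(\phi)$, we conclude that
\[
\Theta=e^{a_2w}\,\Xi_{\bc}-e^H\,\Xi_{\bc-\ba}+\cO(\phi\rho^{2r})=\cO(\phi\rho^{2r}).\qedhere
\]
\end{proof}

\subsection{The Unspent Budget}

\begin{lemma}\label{lem:end}
Let $\bc$ be $(v,\lambda)$-regular.
\begin{itemize}
\item[\textup{(i)}] $V_{\bc}\ge h-Cv\rho^{2r}\omega_v$.
\item[\textup{(ii)}] If a random variable $X$ has $|\E X|\le v$ and $\E|X|^3\le C'v^{3/2}$, then $|\E h(x+X)-V_{\bc}(x)|\le C(1+C')\,v\,\omega_v(x)$.
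\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:orders}, $\nu_{\bc}=(1+\Gamma)q_v$ with $|\Gamma(y)|\le C\rho(1+|y|/\sqrt v)^d$, where $d$ depends only on $r$. In both parts we use
\begin{equation}\label{eq:ind}
1_{|y|\ge|x|}\le\frac{v+y^2}{v+x^2}.
\end{equation}

(i) For $x\le0$ we have $V_{\bc}(x)-h(x)=\int h(x+y)\nu_{\bc}(y)\dd y$. For $x>0$, \eqref{eq:nu} gives $V_{\bc}(x)-h(x)=\int(e^{-x-y}-1)_+\,\nu_{\bc}(y)\dd y$. In each case the factor multiplying $\nu_{\bc}$ lies between $0$ and $|y|e^{|y|}1_{|y|\ge|x|}$. The negative part of $\nu_{\bc}$ is at most $|\Gamma|^{2r}q_v$. By \eqref{eq:ind}, the integral is therefore at least $-C\rho^{2r}v^{3/2}/(v+x^2)$.

(ii) Let $h'$ be the right derivative, so that $|h'|\le1$. Since $h''$ is a unit mass at $0$ plus a function bounded by one,
\[
|h(x+y)-h(x)-h'(x)y|\le y^2/2+|y|1_{|y|\ge|x|}.
\]
With \eqref{eq:ind} this gives $|\E h(x+X)-h(x)|\le C(1+C')v\,\omega_v(x)$. The same argument applies to $V_{\bc}$, because $|\int y\,\nu_{\bc}|=|c_2+c_3/2|\le Cv$ and $\int|y|^j|\nu_{\bc}|\le Cv^{j/2}$ for $j\le3$.
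\end{proof}

\subsection{Proof of Theorem~\ref{thm:filter}}

All expectations are under the alternative. Let $\cF_t$ be generated by the first $t$ outputs, and let $S_t=L_1+\cdots+L_t$. The transcript has privacy loss $S_\tend$, so $\delta(\eps)=\E h(S_\tend-\eps)$. By \eqref{eq:dual}, it suffices to compare $\delta$ with $\delta_{\bc}$.

\paragraph{Stages.}
Let $N_0=\max\{K,2\rho_0^{-2}\}$ and define $u_*$ by $N(u_*)=N_0$. Choose $n_0$ so that $2u_*\le\mu^2$. Then $\cE(u_*)\asymp\cE(0)$. For (a) and (b), set $u=u_*$. For (c) we may assume $u\ge u_*$, since otherwise the claim follows from (b).

Let $J\ge0$ be the least integer with $2^Ju\ge\mu^2$. For $0\le j\le J$ put
\[
u_j=2^{J-j}u,\qquad N_j=N(u_j),\qquad \tau_j=\min\{t\le\tend:v_t\le u_j\},
\]
with $\min\emptyset=\infty$, and let $\tau=\tau_J$. Time $t$ belongs to \emph{stage $j$} if $u_j/2<v_t\le u_j$. Time $\tau_0=0$ belongs to stage $0$. A step taken from $v_{t-1}>u$ costs at most $v_{t-1}/N_0\le v_{t-1}/2$, so every finite $\tau_j$ belongs to stage $j$. In stage $j$, the vector $\bc_t$ is $(v_t,\lambda(v_t))$-regular with $\rho^2\le2/N_j$. The steps taken from stage $j$ cost at most $u_j$ in total. Finally,
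\begin{equation}\label{eq:sumE}
\sum_{j=0}^Ju_jN_j^{-r}\le C\cE(u).
\end{equation}
Indeed, the terms with $j\le1$ are $O(n^{-r})$, and each other term is comparable to the integral of $N^{-r}$ over $[u_j,2u_j]\subset[u,\mu^2]$.

\paragraph{Anti-concentration.}
We claim that
\begin{equation}\label{eq:A}
A_j:=\sup_x\E\Big[\max_{\tau_j\le t\le\tend}\omega_{u_j}(S_t-x);\ \tau_j<\infty\Big]\le C,\qquad 0\le j\le J .
\end{equation}
By Lemma~\ref{lem:step}(i), after time $\tau_j$ the process $S_t-S_{\tau_j}$ is the sum of a drift with values in $[0,u_j]$ and a martingale with total conditional variance at most $4u_j$. Doob's inequality gives $\E[\max_{t\ge\tau_j}(S_t-S_{\tau_j})^2\mid\cF_{\tau_j}]\le Cu_j$. By \eqref{eq:peetre},
\begin{equation}\label{eq:A2}
A_j\le C\sup_x\E[\omega_{u_j}(S_{\tau_j}-x);\ \tau_j<\infty].
\end{equation}
Let $\Sigma_j=1+\sum_{k<j}N_k^{-1/2}A_k$. Sum \eqref{eq:oneg} over the steps up to $\tau_j\wedge\tend$. Since $g_v\ge0$ and $g_{\mu^2}\le C$, we get
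\[
\E[g_{v_{\tau_j}}(S_{\tau_j}-x);\ \tau_j<\infty]\le C\Sigma_j\qquad\text{for all }x .
\]
For $u_j/2<v\le u_j$ we have $g_v\ge\gamma/\sqrt{u_j}$ on $[-\sqrt{u_j},\sqrt{u_j}]$. So for every interval $I$ of length $\sqrt{u_j}$, the event $\{\tau_j<\infty,\ S_{\tau_j}\in I\}$ has probability at most $C\Sigma_j\sqrt{u_j}$. Partitioning the line into such intervals in \eqref{eq:A2} gives $A_j\le C\Sigma_j$. Hence $\Sigma_{j+1}\le(1+CN_j^{-1/2})\Sigma_j$. As $\sum_jN_j^{-1/2}\le\sum_{k\ge0}2^{-k\theta/2}<\infty$, the numbers $\Sigma_j$ are bounded. This proves \eqref{eq:A}.

\paragraph{The steps up to $\tau$.}
Let $X_t=S_t-\eps$. Summing \eqref{eq:oneV} over the steps up to $\tau\wedge\tend$ and using \eqref{eq:A} and \eqref{eq:sumE}, we obtain
\begin{equation}\label{eq:tele}
\big|\E V_{\bc_{\tau\wedge\tend}}(X_{\tau\wedge\tend})-\delta_{\bc}(\eps)\big|\le C\sum_{j<J}u_jN_j^{-r}A_j\le C\cE(u).
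\end{equation}

\paragraph{Part (c).}
Given $\cF_\tau$, the remaining steps are fixed. They have size at most $\lambda(u)$, total charge $\bc_\tau$ and total cost $v_\tau\in(u/2,u]$. Lemma~\ref{lem:fixed} gives
\[
|\E[h(X_\tend)\mid\cF_\tau]-V_{\bc_\tau}(X_\tau)|\le CuN_J^{-r}\omega_u(X_\tau)+R_{\lambda(u)} .
\]
Take expectations, and use \eqref{eq:A}, \eqref{eq:sumE} and \eqref{eq:tele}.

\paragraph{Parts (a) and (b).}
Rosenthal's inequality \cite[Theorem~2.12]{HH80} states that martingale differences $d_t$ satisfy
\[
\E\Big|\sum_td_t\Big|^3\le C\,\E\Big(\sum_t\E[d_t^2\mid\cF_{t-1}]\Big)^{3/2}+C\sum_t\E|d_t|^3 .
\]
On $\{\tau<\infty\}$, apply it conditionally on $\cF_\tau$. By Lemma~\ref{lem:step}(i), $S_\tend-S_\tau$ has conditional mean in $[0,v_\tau]$, and its conditional third absolute moment is at most $C(v_\tau^{3/2}+v_\tau\lambda(v_\tau))\le Cv_\tau^{3/2}$. Lemma~\ref{lem:end}(ii) and \eqref{eq:A} give
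\[
\big|\E[h(X_\tend)-V_{\bc_\tau}(X_\tau);\ \tau<\infty]\big|\le Cu_*\le C\cE(0).
\]
In (b) we have $v_\tend\le u_*$, so $\tau$ is always finite, and \eqref{eq:tele} completes the proof.

In (a), on $\{\tau=\infty\}$ the time $\tend$ belongs to some stage $j<J$. Lemma~\ref{lem:end}(i) gives
\[
\E[h(X_\tend)-V_{\bc_\tend}(X_\tend);\ \tau=\infty]\le C\sum_{j<J}u_jN_j^{-r}A_j\le C\cE(0).
\]
Adding the last two displays to \eqref{eq:tele} yields $\delta(\eps)\le\delta_{\bc}(\eps)+C\cE(0)$ for all $\eps$. \qed

\section{The Lower Bounds}
\label{app:lower}

Since $G_\mu(\alpha^*)=\alpha^*$ and $G_\mu$ has $\delta(0)=1-2\alpha^*$, taking $\eps=0$ in \eqref{eq:dual} gives, for any composition with total loss $S$,
\begin{equation}\label{eq:gap}
f(\alpha^*)-G_\mu(\alpha^*)\ge\int h(y)q_{\mu^2}(y)\dd y-\E_Qh(S).
\end{equation}
We call the right side the \emph{gain} of the composition.

\subsection{A Perturbed Gaussian Step}

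For $0<\sigma\le1$ and a small $\eta=\eta(r)>0$, let
\[
\bar q=q_{\sigma^2}+\eta\,\big(-\sigma^2w(-D)\big)^{r+1}q_{\sigma^2/2}.
\]
Write $\varphi_v$ for the density of $\N(0,v)$. Then $q_v(y)=e^{y/2-v/8}\varphi_v(y)$, so the second term of $\bar q$ equals
\[
\eta\,e^{y/2-\sigma^2/16}\,(\sigma^2/4-\sigma^2D^2)^{r+1}\varphi_{\sigma^2/2}(y).
\]
Its ratio to $q_{\sigma^2}$ is $\eta e^{-y^2/(2\sigma^2)}$ times an even polynomial in $y/\sigma$ with bounded coefficients. Choose $\eta\le4^{-r-1}/(r+1)!$ so small that this ratio is at most $\frac12$ in absolute value.

Then $\bar q$ is a probability density and $e^{-y}\bar q(y)=\bar q(-y)$. Let $Q$ have density $\bar q(y)$ and let $P$ have density $\bar q(-y)$. This \emph{perturbed step} is symmetric, its loss is $L(y)=y$, and
\[
M(z)=e^{\sigma^2w/2}\Big(1+\eta(-\sigma^2w)^{r+1}e^{-\sigma^2w/4}\Big).
\]
Hence $\Lambda-\sigma^2w/2$ vanishes to order $r+1$ at $0$ and at $-1$. The step therefore has the same first $r$ cumulants as $G_\sigma$ under both hypotheses, and its charge is $(\sigma^2/2,0,\dots,0)$. From $\frac12q_{\sigma^2}\le\bar q\le\frac32q_{\sigma^2}$, its size is at most $C_1\sigma$ for some $C_1=C_1(r)\ge1$, and
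\begin{equation}\label{eq:pertcramer}
|M(\ii\xi)|\le\tfrac12+\tfrac12e^{-\sigma^2\xi^2/2}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $0<b\le B^2$, let $m\ge b$ be an integer, and let $0\le\beta\le1$. Compose $m$ perturbed steps of cost $b/m$ each with Gaussian steps of total cost $\beta b$. Write the density of the total loss under $Q$ as $q_{(1+\beta)b}+d$, and put $\Psi(x)=-\int h(x+y)d(y)\dd y$. Then $\Psi(0)\ge\gamma\sqrt b\,m^{-r}$. Moreover, there is $\gamma_1=\gamma_1(r,B)>0$ such that
\[
d(x)\ge0\quad\text{and}\quad\Psi(x)\ge\gamma\sqrt b\,m^{-r}\qquad\text{whenever }\beta\ge\tfrac12\text{ and }|x|\le2\gamma_1\sqrt b .
\]
\end{lemma}

\begin{proof}
On the line $z=-\frac12+\ii\xi$ we have $w=-(\xi^2+\frac14)$. With $\zeta=b(\xi^2+\frac14)$,
\[
Z(\xi):=\int e^{zy}d(y)\dd y=e^{-(1+\beta)\zeta/2}\Big[\big(1+\eta(\zeta/m)^{r+1}e^{\zeta/(4m)}\big)^m-1\Big].
\]
For $x\ge0$ we have $mx\le(1+x)^m-1\le mx(1+x)^{m-1}$. The choice of $\eta$ also gives $1+\eta x^{r+1}e^{x/4}\le e^{x/2}$. Therefore
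\[
\eta m^{-r}\zeta^{r+1}e^{-\zeta}\le Z(\xi)\le\eta m^{-r}\zeta^{r+1}e^{-\beta\zeta/2}.
\]
For $l\in\{0,1\}$, it follows that $\int\zeta^{-l}Z\dd\xi\ge\gamma m^{-r}b^{-1/2}$. If $\beta\ge\frac12$, then also $\int\xi^2\zeta^{-l}Z\dd\xi\le Cm^{-r}b^{-3/2}$.

Fourier inversion, the fact that $\int d=0$, and the identity
\[
1-h(x)=e^{-x/2}e^{-|x|/2}=\frac1{2\pi}\int\frac{e^{(\ii\xi-1/2)x}}{\xi^2+1/4}\dd\xi
\]
give
\[
d(x)=\frac{e^{x/2}}{2\pi}\int\cos(\xi x)Z(\xi)\dd\xi,\qquad
\Psi(x)=\frac{b\,e^{-x/2}}{2\pi}\int\cos(\xi x)\frac{Z(\xi)}{\zeta}\dd\xi .
\]
All claims now follow from $\cos(\xi x)\ge1-\xi^2x^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\bar f_n$ be the trade-off function of the perturbed step with $\sigma=\mu/\sqrt n$. Its size and cumulants were found above, and \eqref{eq:pertcramer} implies \eqref{eq:cramer} for large $n$. By Lemma~\ref{lem:block} with $b=\mu^2$, $m=n$ and $\beta=0$, its $n$-fold composition has gain $\Psi(0)\ge\gamma n^{-r}$. Now apply \eqref{eq:gap}. \qed

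\subsection{Proof of Theorem~\ref{thm:filterlower}}

We use only Gaussian and perturbed steps, so (F2) holds trivially. Any amount of budget can be spent on finitely many Gaussian steps that satisfy (F1), by making them small enough. By a \emph{block of cost $b$} we mean $\lceil C_1^2N(b)\rceil$ identical perturbed steps of total cost $b$. These steps have size at most $\lambda(b)$, so (F1) holds if a budget of at least $b$ remains after the block.

The first analyst uses only Gaussian steps and has trade-off function $G_\mu$. For the second analyst we give two strategies and take the one with the larger gain. The first strategy runs a block of cost $\mu^2/2$ followed by Gaussian steps. Its gain is at least $\gamma n^{-r}$ by Lemma~\ref{lem:block}.

For the second strategy, let $b_j=4^{-j}\mu^2$, and let $J\ge0$ be the largest index with $b_J\ge\max\{u,n^{-1/\theta}\}$. For $j=1,\dots,J$, phase $j$ starts with remaining budget $4b_j$ and proceeds as follows.
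\begin{enumerate}
\item Spend $2b_j$ on Gaussian steps, and let $S^{(j)}$ be the loss accumulated since the start.
\item If $|S^{(j)}|\le\gamma_1\sqrt{b_j}$, run a block of cost $b_j$. Otherwise spend $b_j$ on Gaussian steps.
\end{enumerate}
After phase $J$, the rest is spent on Gaussian steps. Every decision is made with remaining budget at least $2b_J>u$, so this analyst commits at level $u$.

We compare this strategy with the Gaussian one by switching on the blocks one phase at a time, in increasing order. For $k<j$, switching on phase $k$ changes the density of $S^{(j)}$ at $x$ by
\[
\E\big[d(x-S^{(k)});\ |S^{(k)}|\le\gamma_1\sqrt{b_k}\,\big],
\]
where $d$ is as in Lemma~\ref{lem:block} with $b=b_k$ and $\beta=1-2b_j/b_k\ge\frac12$. This change is nonnegative for $|x|\le\gamma_1\sqrt{b_j}$. On that interval the density of $S^{(j)}$ is therefore at least $q_{\mu^2-2b_j}(x)\ge\gamma$. So the block in phase $j$ is run with probability at least $\gamma\sqrt{b_j}$.

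In the same way, switching on phase $j$ adds $\E[\Psi(S^{(j)});\,|S^{(j)}|\le\gamma_1\sqrt{b_j}]$ to the gain, where now $b=b_j$ and $\beta=1$. Since $N(b_j)\ge1$, this is at least $\gamma b_jN(b_j)^{-r}$. The better of the two strategies thus has gain at least
\[
\gamma\sum_{j=0}^Jb_jN(b_j)^{-r}.
\]
Up to a constant, this sum dominates $n^{-r}$ and the integral of $N^{-r}$ over $[b_{J+1},\mu^2]$. If $b_{J+1}>u$, then $N(b_J)\le4$, and the last term also dominates the length of $[u,b_{J+1}]$. The gain is therefore at least $\gamma\cE(u)$, and \eqref{eq:gap} gives the stated difference.

Finally, in each of these strategies at least one eighth of the remaining budget is, at every time, yet to be spent on Gaussian steps. If $N(u)\ge2$, then $v_\tau\ge u/2$, so the product in \eqref{eq:R} is at most $e^{-u\xi^2/32}$. This gives $R_{\lambda(u)}\le Ce^{-\gamma N(u)}$. If $N(u)<2$, the same bound follows from $R_\lambda\le2\lambda/\gamma_0$. \qed

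\end{document}
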